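# The Sharp Exponent for Truncated Interior-Point Solution of Well-Conditioned Bound-Constrained SQP Subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truncated sequential quadratic programming (SQP) stops an interior-point method on each subproblem once the residual is small enough. We ask how the number of these minor iterations depends on the dimension $n$ when the Hessian approximations have eigenvalues in a fixed interval $[\gamma_1,\gamma_2]$, as the global convergence theory assumes. Let $\kappa=\gamma_2/\gamma_1>1$ and

$$\beta(\kappa)=\frac{\pi}{2\pi+4\arctan\kappa^{-1/2}}\in\Big(\frac13,\frac12\Big).$$

For subproblems with nonnegativity bounds only, we prove that the predictor-corrector algorithm in the Euclidean neighborhood reduces the path-following parameter by a fixed factor in $O(n^{\beta(\kappa)}\ln n)$ iterations. The start may be feasible or the standard infeasible one, and strict complementarity is not needed. The exponent is exact: on some such subproblems, every method that moves along line segments in a small neighborhood of the central path needs $\Omega(n^{\beta(\kappa)}/\ln n)$ steps. The upper bound extends to equality constraints, with $\kappa$ taken from a reduced Hessian, if the elimination is uniformly bounded and the eliminated variables dominate their multipliers by a factor of order $\ln n$. For arbitrary equality constraints no exponent below $1/2$ is valid, even with the identity Hessian.

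**Key words.** truncated sequential quadratic programming, interior-point method, predictor-corrector algorithm, iteration complexity, condition number, fractional Sobolev space

**AMS subject classifications.** 90C51, 90C55, 90C20, 46E35

## 1. Introduction

This paper studies the cost of the minor iterations in truncated SQP methods for the problem

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0,\ x\ge0, \tag{1.1}$$

where $f:\mathbf R^n\to\mathbf R$ and $h:\mathbf R^n\to\mathbf R^l$. At a major iterate $x^k$, the subproblem is the quadratic program (QP)

$$\text{minimize } \langle a,x\rangle+\tfrac12\langle Hx,x\rangle\quad\text{subject to } Ax=b,\ x\ge0, \tag{1.2}$$

with $H=H_k$, $a=f'(x^k)-H_kx^k$, $A=h'(x^k)$, and $b=Ax^k-h(x^k)$.

Izmailov and Solodov [8] apply an infeasible predictor-corrector interior-point (IP) algorithm to (1.2). They *purify* each IP iterate by setting to zero the smaller of $x_j$ and its multiplier $\mu_j$, and they stop when the residual of the purified point passes certain tests. Their global convergence theorem assumes that

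$$\gamma_1I\preceq H\preceq\gamma_2I \tag{1.3}$$

on all major iterations. Their experiments count minor iterations, while their analysis shows that the count is finite.

A truncated solve asks for only a limited reduction of the residual, so the basic quantity is the cost of a reduction by a fixed factor. General IP theory bounds this cost by $O(\sqrt n)$ iterations from a feasible start and by $O(n)$ from the standard infeasible start [2, Part IV]. These bounds make no use of (1.3). Does the assumption imposed for the sake of the major iterations also make the minor ones cheaper?

For $l=0$ it does, and the gain can be determined up to logarithms. With $\kappa=\gamma_2/\gamma_1>1$, set

$$q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \frac1\beta=2+\frac4\pi\arctan\frac1{\sqrt\kappa}=3-\frac4\pi\arctan q. \tag{1.4}$$

For the predictor-corrector algorithm in the Euclidean neighborhood, the worst-case cost of a sufficiently large fixed reduction lies between $cn^\beta/\ln n$ and $Cn^\beta\ln n$. Here $c$ and $C$ depend only on $\gamma_1$, $\gamma_2$, the size of the neighborhood, and the reduction factor. The exponent tends to $1/3$ as $\kappa\to1$, equals $3/8$ at $\kappa=3$, and is $1/2-1/(\pi\sqrt\kappa)+O(1/\kappa)$ for large $\kappa$. When $l>0$, condition (1.3) alone gives no exponent below $1/2$. The upper bound then holds with the condition number of a reduced Hessian, under the additional hypotheses of Theorem 3.3.

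The predictor-corrector scheme is due to Mizuno, Todd, and Ye [10]. The closest earlier work is that of Sonnevend, Stoer, and Zhao [16]. They estimated the number of path-following steps by a curvature integral, obtained the exponents $1/4$ and $3/8$ for special classes of linear programs, and proved a lower bound with exponent $1/3$; see also [19, 11, 17]. Lower bounds approaching $\sqrt n$ come from Klee–Minty cubes with many redundant constraints [5, 14]. We borrow from those examples the use of a large block of identical variables. Counting the segments of a polygonal line near the central path is also the approach of [1]. For box-constrained QPs, the recent predictor-corrector analysis in [18] gives $O(\sqrt n)$ and reports much smaller counts in practice. We are not aware of an earlier worst-case exponent below $1/2$ derived from (1.3), or of a lower bound under this assumption.

Both proofs use the vector $z=x-\mu$, whose signs drive purification. For $l=0$, the central path satisfies a fixed-point equation for $z$, built from a matrix of norm at most $q$ and a smoothed absolute value. The absolute value is bounded on the Sobolev space of order $s<3/2$ [3, 15], and we bound its norm explicitly. The equation then controls $s$ derivatives of the path, as long as this norm is less than $1/q$. The strategy is modeled on Meyers's higher integrability theorem for elliptic equations [9]. A matching example shows that the resulting threshold is the true one.

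Section 2 states the IP algorithm and relates its iteration count to an integral along the path. Section 3 proves the upper bound and applies it to truncation. Section 4 gives the lower bound, and section 5 contains concluding remarks.

As for notation, $e$ is the vector of ones. Products, quotients, roots, and absolute values of vectors are componentwise, and $u^\pm=\max\{\pm u,0\}$. An unmarked norm is Euclidean or spectral. The letters $c$ and $C$ denote positive constants that may change from line to line and never depend on $n$.

## 2. The minor iterations

We assume that (1.2) is feasible, $H$ is symmetric positive definite, and $A$ has full row rank. The primal solution and the multiplier of the bounds are denoted by $\bar x$ and $\bar\mu$.

### 2.1. The IP algorithm

Take $x^0,\mu^0>0$ with $x^0\mu^0=\sigma_0e$, and any $\lambda^0$. As in [8, section 2.2], define $\xi$ and $\eta$ so that the starting point satisfies

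$$a+Hx+A^{\mathrm T}\lambda-\mu=\sigma\xi,\qquad Ax=b+\sigma\eta \tag{2.1}$$

with $\sigma=\sigma_0$. The start is called feasible if $\xi=0$ and $\eta=0$.

Let $\mathcal F$ consist of the triples $(\sigma,x,\mu)$ with positive entries that satisfy (2.1) for some $\lambda$. For each $\sigma\in(0,\sigma_0]$ there is exactly one such triple with $x\mu=\sigma e$. It is denoted by $(\sigma,x(\sigma),\mu(\sigma))$ and is smooth in $\sigma$. The small neighborhoods of this path are

$$\mathcal V_p(\theta)=\{(\sigma,x,\mu)\in\mathcal F\mid \|x\mu-\sigma e\|_p\le\theta\sigma\},\qquad p=2,\infty.$$

Our upper bound concerns the algorithm in $\mathcal V_2(\theta)$. The lower bound also covers the larger set $\mathcal V_\infty(\theta)$, which is the one displayed in [8].

Let $\mathcal L$ be the space of pairs $(\Delta x,\Delta\mu)$ with $A\Delta x=0$ and $H\Delta x-\Delta\mu\in\operatorname{im}A^{\mathrm T}$. On $\mathcal L$ we have $\langle\Delta x,\Delta\mu\rangle\ge0$. Hence, for all $x,\mu>0$,

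$$\big\|\sqrt{\mu/x}\,\Delta x\big\|^2+\big\|\sqrt{x/\mu}\,\Delta\mu\big\|^2\le\Big\|\frac{\mu\Delta x+x\Delta\mu}{\sqrt{x\mu}}\Big\|^2 . \tag{2.2}$$

**Algorithm 2.1.** Fix $\theta\in(0,1/2]$. Given $(\sigma_i,x,\mu)\in\mathcal V_2(\theta)$, iteration $i$ consists of two steps.

1. *Corrector.* Find $(\Delta x,\Delta\mu)\in\mathcal L$ with $\mu\Delta x+x\Delta\mu=\sigma_ie-x\mu$, and add it to $(x,\mu)$.
2. *Predictor.* At the corrected point, solve
$$H\Delta x+A^{\mathrm T}\Delta\lambda-\Delta\mu=-\sigma_i\xi,\qquad A\Delta x=-\sigma_i\eta,\qquad \mu\Delta x+x\Delta\mu=-x\mu .$$
Move along $((1-\alpha)\sigma_i,\ x+\alpha\Delta x,\ \mu+\alpha\Delta\mu)$ as far as the segment stays in $\mathcal V_2(\theta)$. The endpoint is the next iterate. If $\alpha=1$ is reached, stop with the exact solution.

By (2.2), the corrector satisfies

$$\|\Delta x\Delta\mu\|\le\frac{\theta^2\sigma_i}{2(1-\theta)}\le\frac{\theta\sigma_i}2.$$

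So its whole segment lies in $\mathcal V_2(\theta)$, and its endpoint lies in $\mathcal V_2(\theta/2)$.

The purified pair $(\hat x,\hat\mu)$ has $(\hat x_j,\hat\mu_j)=(x_j,0)$ if $x_j\ge\mu_j$, and $(\hat x_j,\hat\mu_j)=(0,\mu_j)$ otherwise. For $l=0$, the residual tested in [8] is $\omega=\hat\mu-a-H\hat x$. On $\mathcal V_\infty(\theta)$ with $\theta<1$ we have $\min\{x_j,\mu_j\}\le\sqrt{2\sigma}$, and therefore

$$\|\omega\|\le\sigma\|\xi\|+(1+\|H\|)\sqrt{2n\sigma}. \tag{2.3}$$

### 2.2. Counting iterations

Define

$$v(\sigma)=\frac{\sigma x'(\sigma)}{x(\sigma)},\qquad K(\sigma)=n^{1/4}+\|v(\sigma)\|_4 .$$

The following is a version of the curvature estimates of [16, 19]. We include a proof that covers QPs and infeasible starts.

**Proposition 2.1.** *For $0<\sigma_-<\sigma_+\le\sigma_0$, the number of indices $i$ with $[\sigma_{i+1},\sigma_i]\subset[\sigma_-,\sigma_+]$ is at most*

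$$\frac{15}{\sqrt\theta}\int_{\sigma_-}^{\sigma_+}K(\sigma)\frac{d\sigma}\sigma .$$

*Proof.* Differentiating $x\mu=\sigma e$ along the path gives $\sigma\mu'/\mu=e-v$ and $\mu x''+x\mu''=-2x'\mu'$. Since $(x'',\mu'')\in\mathcal L$, (2.2) yields $\|\sigma^2x''/x\|\le2\|v(e-v)\|$. Both $\|v\|_4$ and $\|e-v\|_4$ are at most $K$. From $\sigma v'=v(e-v)+\sigma^2x''/x$ we get $\|\sigma v'\|\le3K^2$. Thus $1/K$ is 3-Lipschitz as a function of $\ln\sigma$.

Consider a corrected point with $\sigma=\sigma_i$, and write

$$x=x(\sigma)(e+y),\qquad\mu=\mu(\sigma)(e+\tilde y),\qquad x\mu=\sigma(e+\delta),\qquad\|\delta\|\le\theta/2 .$$

Then $\langle y,\tilde y\rangle\ge0$ and $\tilde y=(\delta-y)/(e+y)$. The Cauchy–Schwarz inequality gives

$$\sum_j\frac{y_j^2}{1+y_j}\le\sum_j\frac{\delta_j^2}{1+y_j}\le\frac1{4(1+\min_jy_j)} .$$

Keeping on the left only the term of the smallest $y_j$ shows that $y\ge-e/2$. The left side is therefore at most $1/2$, which implies $y\le e$ and $\|y\|\le1$. By symmetry, the same bounds hold for $\tilde y$.

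For the predictor direction, put $(d,\tilde d)=(\Delta x+\sigma x',\Delta\mu+\sigma\mu')$. This pair belongs to $\mathcal L$, and

$$\mu d+x\tilde d=\sigma\big(\tilde yv+y(e-v)-\delta\big).$$

The right side has norm at most $\frac52\sigma K$. By (2.2), the vectors $\sqrt{\mu/x}\,d$ and $\sqrt{x/\mu}\,\tilde d$ have norms at most $4\sqrt\sigma K$. The vectors $\sqrt{\mu/x}\,\sigma x'$ and $\sqrt{x/\mu}\,\sigma\mu'$ have 4-norms at most $2\sqrt\sigma K$. Hence $\|\Delta x\Delta\mu\|\le36\sigma K^2$. Since

$$(x+\alpha\Delta x)(\mu+\alpha\Delta\mu)-(1-\alpha)\sigma e=(1-\alpha)\sigma\delta+\alpha^2\Delta x\Delta\mu,$$

every $\alpha\le\ell:=\sqrt\theta/(12K(\sigma_i))$ is admissible.

It follows that $\ln(\sigma_i/\sigma_{i+1})\ge\ell$. Within distance $\ell$ of $\ln\sigma_i$, the Lipschitz bound gives $K\ge\frac45K(\sigma_i)$. Each counted iteration thus contributes at least $\sqrt\theta/15$ to the integral. □

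### 2.3. The purification variable

For $x,\mu\ge0$, put

$$z=x-\mu,\qquad w=x+\mu=\sqrt{z^2+4x\mu}.$$

Let $M$ be symmetric with spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$. Then $T=(I+M)^{-1}(I-M)$ is symmetric with $\|T\|\le q$. Conversely, every such $T$ arises from $M=(I+T)^{-1}(I-T)$. Since $(I+T)M=I-T$,

$$z-Tw=(I+T)(Mx-\mu). \tag{2.4}$$

This is the transformation behind the modulus method for complementarity problems [12, Chapter 9].

Along the path, $\sigma z'=wv-\mu$. Therefore

$$K\le2n^{1/4}+\sigma\|z'/w\|_4 . \tag{2.5}$$

## 3. The upper bound

### 3.1. Auxiliary results

Let $\mathcal D$ be the space of Lipschitz functions $u:\mathbf R\to\mathbf R$ that equal a constant $u_\infty$ outside a compact set. For $1<s<3/2$, define

$$[u]^2=\int_{\mathbf R}|\zeta|^{2s}\,|\widehat{u-u_\infty}(\zeta)|^2\,d\zeta,$$

where the Fourier transform is unitary. Write $[\cdot,\cdot]$ for the associated bilinear form. For vector functions put $[u]^2=\sum_j[u_j]^2$, so that $[Tu]\le\|T\|[u]$ for every constant matrix $T$.

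We use two known facts. The first is [13, Theorem 1]: if $u\in H^s(\mathbf R)$, then

$$[u^+,u^-]=a_s\iint\frac{u^+(\tau)u^-(r)}{|\tau-r|^{1+2s}}\,d\tau\,dr,\qquad a_s=\frac{\Gamma(1+2s)\,|\sin\pi s|}{\pi}. \tag{3.1}$$

The second is Hardy's inequality [7, Theorem 329]. If $u$ is the Riemann–Liouville integral of order $s$ of a function $\phi\in L^2(0,\infty)$, then

$$c_s\int_0^\infty u^2\tau^{-2s}\,d\tau\le\int_0^\infty\phi^2\,d\tau,\qquad c_s=\frac{\Gamma(s+1/2)^2}\pi .$$

A function $u\in C_c^\infty(0,\infty)$ has this form, with $\phi$ its Riemann–Liouville derivative, and $|\hat\phi|=|\zeta|^s|\hat u|$. So for such $u$,

$$c_s\int_0^\infty u^2\tau^{-2s}\,d\tau\le[u]^2. \tag{3.2}$$

The next inequality is known with an unspecified constant [3, 15]. We need an explicit one.

**Proposition 3.1.** *For every smooth $u\in\mathcal D$,*

$$[\,|u|\,]\le\Lambda_s[u],\qquad\Lambda_s=\cot\frac{(3-2s)\pi}4 .$$

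*Proof.* By Sard's theorem and Fatou's lemma, we may add an arbitrarily small constant to $u$ and assume that zero is a regular value. Next multiply $u$ by $\psi(\tau/r)$, where $\psi$ is smooth, equals one near zero, is positive on $(-1,1)$, and vanishes elsewhere. For large $r$, this changes $u$ and $|u|$ by functions of seminorm $O(r^{1/2-s})$.

It is thus enough to treat $u\in C_c^\infty$ for which $\{u\ne0\}$ is a finite union of disjoint open intervals $J$. Let $u_J$ equal $|u|$ on $J$ and zero elsewhere. Then $\hat u_J=O(\zeta^{-2})$, so $[u_J]<\infty$. On $J=(\tau_1,\tau_2)$, define $d$ by

$$\frac1{d(\tau)}=\frac1{\tau-\tau_1}+\frac1{\tau_2-\tau}.$$

We first show that

$$[u_J]^2\ge c_s\int_Ju^2d^{-2s}. \tag{3.3}$$

Inequalities of this kind for orders below one appear in [6]. By scaling we may take $J=(0,1)$. By dilation, mollification, and Fatou's lemma, it suffices to consider a function $g\in C_c^\infty(0,1)$ in place of $u_J$.

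The Kelvin transform $\tilde g(r)=r^{2s-1}g(1/r)$ satisfies $[\tilde g]=[g]$. Indeed, for $-1/2<s<0$ the quantity $[g]^2$ is a constant multiple of $\iint g(\tau)g(r)|\tau-r|^{-1-2s}$, and the identity follows by inverting both variables. Written as bilinear Fourier integrals, both sides are analytic for $\operatorname{Re}s>-1/2$, so the identity extends. Applying (3.2) to $\tilde g$ on $(1,\infty)$ and substituting $r=1/\tau$ gives (3.3).

By (3.1), $[u_J,u_{J'}]\ge0$ for $J\ne J'$. Summing (3.3) therefore yields

$$\Sigma:=[u^+]^2+[u^-]^2\ge c_s\int_{\{u\ne0\}} u^2d^{-2s}. \tag{3.4}$$

Now let $\tau\in J=(\tau_1,\tau_2)$. For $r$ in any other interval, $d(r)\le\operatorname{dist}(r,J)$. With the beta integral $B_s=\Gamma(s+1/2)^2/\Gamma(1+2s)$, we obtain

$$\int_{\{u\ne0\}\setminus J}\frac{d(r)^{s-1/2}}{|\tau-r|^{1+2s}}\,dr\le B_s\big((\tau-\tau_1)^{-s-1/2}+(\tau_2-\tau)^{-s-1/2}\big)\le B_s\,d(\tau)^{-s-1/2}.$$

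Insert in (3.1) the inequality

$$2u^+(\tau)u^-(r)\le u^+(\tau)^2\Big(\frac{d(r)}{d(\tau)}\Big)^{s-1/2}+u^-(r)^2\Big(\frac{d(\tau)}{d(r)}\Big)^{s-1/2}.$$

Since $a_sB_s=c_s|\sin\pi s|$, the last estimate and (3.4) give $2[u^+,u^-]\le|\sin\pi s|\,\Sigma$. Finally,

$$[\,|u|\,]^2=\Sigma+2[u^+,u^-],\qquad [u]^2=\Sigma-2[u^+,u^-],$$

and $(1+|\sin\pi s|)/(1-|\sin\pi s|)=\Lambda_s^2$. □

**Proposition 3.2.** *For every smooth $u\in\mathcal D$,*

$$\int_{\mathbf R}\Big(\frac{|\dot u|}{1+|u|}\Big)^{2s}d\tau\le C[u]^2,$$

*where $C$ is uniform for $s$ in compact subsets of $(1,3/2)$.*

*Proof.* For $L\ge1$, let $g=\frac12(|u+L|-|u-L|)$. Then $|g|\le L$, and $[g]\le\Lambda_s[u]$ by Proposition 3.1. Set

$$Q(\tau)^2=\int_{\mathbf R}|\dot g(\tau+r)-\dot g(\tau)|^2\,|r|^{1-2s}\,dr .$$

By Plancherel's theorem, $\int Q^2\le C[g]^2$.

For almost all $\tau$ and all $r>0$, the Cauchy–Schwarz inequality gives $|g(\tau+r)-g(\tau)-r\dot g(\tau)|\le r^sQ(\tau)$. Hence $|\dot g|\le2L/r+r^{s-1}Q$. Where $\dot g\ne0$, the choice $r=4L/|\dot g|$ yields $|\dot g|^{2s}\le4(4L)^{2s-2}Q^2$. Thus

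$$\int_{\{|u|<L\}}|\dot u|^{2s}\le CL^{2s-2}[u]^2 .$$

Use $L=1$ on $\{|u|<1\}$. On the set $\{L/2\le|u|<L\}$ with $L=2,4,8,\dots$, the integral in the statement is at most $CL^{-2}[u]^2$. Summing over $L$ completes the proof. □

### 3.2. The number of minor iterations

To accommodate equality constraints, partition the indices into sets $B$ and $N$ such that $A_B$ has full row rank. Given $x_N$ and $\mu_B$, equations (2.1) determine $x_B$, $\lambda$, and $\mu_N$ uniquely. Hence they can be written as

$$\begin{pmatrix}\mu_N\\x_B\end{pmatrix}=G\begin{pmatrix}x_N\\\mu_B\end{pmatrix}+g+\sigma\chi. \tag{3.5}$$

Here $G$ depends only on $H$, $A$, and $B$, and $\chi$ is linear in $(\xi,\eta)$. The block $M=G_{NN}$ is the symmetric reduced Hessian, given by

$$\langle My,y\rangle=\min\{\langle Hx,x\rangle\mid Ax=0,\ x_N=y\}.$$

If $l=0$, we can take $B=\emptyset$. Then $G=M=H$ and $\chi=-\xi$, and hypothesis (ii) below is void.

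**Theorem 3.3.** *Fix $0<\gamma_1<\gamma_2$, $R>0$, and $\theta\in(0,1/2]$, and define $\beta$ by (1.4). There is a constant $C$, depending only on these numbers, with the following property. Let $n\ge3$ and $0<4\sigma_-\le\sigma_+\le\sigma_0$. Suppose that, for some partition as above,*

(i) *$\gamma_1I\preceq M\preceq\gamma_2I$, $\ \|G\|\le R$, and $\sqrt{\sigma_+}\,\|\chi\|\le R\sqrt n$;*

(ii) *$x_j(\sigma)\ge(C\ln n)\,\mu_j(\sigma)$ for all $j\in B$ and $\sigma\in[\sigma_-,\sigma_+]$.*

*Then Algorithm 2.1 makes at most*

$$C\,n^\beta\ln n\,\ln(\sigma_+/\sigma_-)$$

*iterations with $[\sigma_{i+1},\sigma_i]\subset[\sigma_-,\sigma_+]$.*

*Proof.* Divide the objective by $\sqrt{\gamma_1\gamma_2}$. This places the spectrum of $M$ in $[\kappa^{-1/2},\kappa^{1/2}]$ and changes the constants in (i) and (ii) by fixed factors.

Cover $[\sigma_-,\sigma_+]$ by $\lceil\log_4(\sigma_+/\sigma_-)\rceil$ subintervals of the form $[\bar\sigma,4\bar\sigma]$. On each of them, divide $x$ and $\mu$ by $\sqrt{\bar\sigma}$ and divide $\sigma$ by $\bar\sigma$. The values of $K$ are unchanged. By Proposition 2.1, it remains to prove that

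$$\int_1^4K(\sigma)\frac{d\sigma}\sigma\le Cn^\beta\ln n. \tag{3.6}$$

We may assume that $\|\chi\|\le C\sqrt n$, and that $x_j\ge\Theta\mu_j$ on $[1,4]$ for $j\in B$. Here $\Theta=C_1\ln n\ge2$, and the constant $C_1$ is chosen below.

Fix a smooth function $t:\mathbf R\to[1,2]$ that equals one for $|\tau|\ge1$ and increases from 1 to 2 on $[-1,0]$. Regard the path as a function of $\tau$ through $\sigma=t(\tau)^2$. All its components are then smooth members of $\mathcal D$, and so have finite seminorms.

Let $s_*=1/(2\beta)\in(1,3/2)$. By (1.4), $q\Lambda_{s_*}=1$. We work with

$$s=s_*-\frac{s_*-1}{2\ln n},\qquad\text{for which}\qquad1-q\Lambda_s\ge\frac c{\ln n}. \tag{3.7}$$

The density $\rho(y)=2(y^2+4)^{-3/2}$ has mass one and mean zero, and $\int|y|\rho(y)\,dy=2$. It represents the smoothed absolute value (cf. [4]):

$$w_j=\sqrt{z_j^2+4t^2}=\int|z_j-yt|\,\rho(y)\,dy,\qquad\mu_j=\frac{w_j-z_j}2=\int(yt-z_j)^+\rho(y)\,dy. \tag{3.8}$$

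To check the first formula, compare second derivatives in $z_j$, and the values and slopes at $z_j=0$.

Minkowski's inequality and Proposition 3.1 give $[w_j]\le\Lambda_s([z_j]+2[t])$. Therefore

$$[w_N]\le\Lambda_s[z_N]+C\sqrt n. \tag{3.9}$$

By (2.4) and (3.5),

$$z_N=Tw_N-(I+T)(G_{NB}\mu_B+g_N+t^2\chi_N).$$

The constant vector $g_N$ has zero seminorm, however large it is. Consequently,

$$[z_N]\le q\Lambda_s[z_N]+C[\mu_B]+C\sqrt n. \tag{3.10}$$

For $j\in B$ we have $z_j\ge x_j/2\ge\sqrt\Theta\,t/2$. So only $y>\sqrt\Theta/2$ contributes to the second integral in (3.8), and this range has mass at most $4/\Theta$. Proposition 3.1 also gives $[u^+]\le\Lambda_s[u]$. It follows that

$$[\mu_B]\le\frac C\Theta[z_B]+C\sqrt n .$$

The remaining rows of (3.5), together with $x_N=(w_N+z_N)/2$ and (3.9), give

$$[z_B]\le C\big([z_N]+[\mu_B]+\sqrt n\big).$$

For large $C_1$, the last two inequalities imply $[\mu_B]\le(C/\Theta)[z_N]+C\sqrt n$. Increase $C_1$ further, so that the resulting multiple of $[z_N]$ in (3.10) is at most half of the gap in (3.7). We obtain the same bound first for $[z_N]$ and then for $[z_B]$:

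$$[z]\le C\sqrt n\,\ln n. \tag{3.11}$$

Since $w_j\ge(1+|z_j|)/2$, Proposition 3.2 gives $\int\|\dot z/w\|_{2s}^{2s}\,d\tau\le Cn\ln^2n$. Using (2.5), the inequality $2s<4$, and Hölder's inequality, we get

$$\int_1^4K\frac{d\sigma}\sigma\le Cn^{1/4}+\int_{-1}^0\|\dot z/w\|_{2s}\,d\tau\le Cn^{1/4}+C(n\ln^2n)^{1/(2s)} .$$

By (3.7), $n^{1/(2s)}\le Cn^\beta$. Also $2s>2$ and $\beta>1/4$, so (3.6) follows. □

*Remark* 3.1. Suppose that the linear independence constraint qualification holds at $\bar x$. Then $B=\{j\mid\bar x_j>0\}$ is an admissible choice. For a feasible start, $\langle x(\sigma)-\bar x,\mu(\sigma)-\bar\mu\rangle\ge0$ implies $\mu_j(\sigma)\le n\sigma/\bar x_j$ for $j\in B$. Hence (ii) holds whenever

$$\sigma_+\le\frac{\min_{j\in B}\bar x_j^2}{Cn^2\ln n}.$$

This threshold does not involve the multipliers of the active bounds, which may be small or zero.

### 3.3. Application to truncation

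The standard infeasible start is a multiple of $e$ that dominates the solution. Such domination is also assumed in [8, section 2.2].

**Corollary 3.4.** *Let $l=0$ and $n\ge3$, and let (1.3) hold. Start Algorithm 2.1 at $x^0=\mu^0=\sqrt{\sigma_0}\,e$, where $\bar x\le x^0$ and $\bar\mu\le\mu^0$. Then, for each $\varepsilon>0$, every iterate with*

$$i\ge C\,n^\beta\ln n\,\ln\Big(2+\frac{\sqrt{n\sigma_0}}\varepsilon\Big)$$

*satisfies $\|\omega\|\le\varepsilon$. The constant $C$ depends only on $\gamma_1$, $\gamma_2$, and $\theta$.*

*Proof.* We have $\sigma_0\xi=H(x^0-\bar x)-(\mu^0-\bar\mu)$, so $\sqrt{\sigma_0}\|\xi\|\le(1+\gamma_2)\sqrt n$. By (2.3), $\|\omega\|\le3(1+\gamma_2)\sqrt{n\sigma}$. Apply Theorem 3.3 with $B=\emptyset$, $\sigma_+=\sigma_0$, and

$$\sigma_-=\min\Big\{\frac{\sigma_0}4,\ \frac{\varepsilon^2}{9(1+\gamma_2)^2n}\Big\}.\qquad\square$$

*Remark* 3.2. The local truncation test (2.15) of [8] has the form $\|\omega\|\le\varepsilon$. For $l=0$ and $p=\hat x-x^k$, the global tests (2.3) and (2.4) of [8] read

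$$\|\omega\|_1\le\theta_1\|p\|_1,\qquad\langle f'(x^k),p\rangle\le-\theta_2\langle Hp,p\rangle,$$

where $\theta_2\in(0,1)$ and we take $\theta_1>0$. The point $\hat x$ solves (1.2) with $a$ replaced by $a+\omega$. Hence $\|\hat x-\bar x\|\le\|\omega\|/\gamma_1$ and $\langle f'(x^k),p\rangle\le-\langle Hp,p\rangle+\|\omega\|\|p\|$. If $x^k\ne\bar x$, both tests therefore hold once $\|\omega\|\le c\|\bar x-x^k\|/\sqrt n$. So Corollary 3.4 applies to them as well.

## 4. The lower bound

The hard subproblem has a small block of variables that change sign one after another. A large block of identical variables, which violate strict complementarity, moves the small block through these changes.

### 4.1. A moving sign change

The example discretizes the profile $\operatorname{sign}(r)|r|^\nu$. Let $E$ be the subspace of $\mathbf R^{2m+2}$ formed by the vectors $(u,-u)$. Then $E^\perp$ consists of the vectors $(u,u)$.

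**Proposition 4.1.** *Let $1/2<\nu_0\le\nu<1$ and $m\ge2$. There exist vectors $y^0,\dots,y^m,b^0,b^1\in E$ and a symmetric matrix $S$, with $SE^\perp\subset E$ and $\|S\|\le\tan((1-\nu)\pi/2)$, such that*

(a) *$y^i=S|y^i|+b^0+ib^1$ for $0\le i\le m$;*

(b) *$\|b^0\|\le Cm^{\nu+1/2}$ and $\|b^1\|\le Cm^{\nu-1/2}$;*

(c) *$\sum_j\min\{1,|y^i_j|^{-2}\}\le C$ for $0\le i\le m$;*

(d) *$\|y^{i+1}-2y^i+y^{i-1}\|\ge1-\nu$ for $0<i<m$.*

*The constant $C$ depends only on $\nu_0$.*

*Proof.* Define $\phi_r$, $r\in\mathbf Z$, by $\sum_r\phi_r\zeta^r=\zeta(1-\zeta)^{-1-\nu}$, with $\phi_r=0$ for $r\le0$. For $r\ge1$,

$$\phi_r=\prod_{i=1}^{r-1}\Big(1+\frac\nu i\Big)\ge r^\nu,\qquad\phi_r-\phi_{r-1}=\prod_{i=1}^{r-1}\Big(1-\frac{1-\nu}i\Big)\le r^{\nu-1}. \tag{4.1}$$

In particular, $\phi_r\le r^\nu/\nu$. The second differences $\psi_r=\phi_{r+1}-2\phi_r+\phi_{r-1}$ vanish for $r<0$. They are absolutely summable, with generating function $\Psi(\zeta)=(1-\zeta)^{1-\nu}$. On the unit circle, $|\arg(1-\zeta)|\le\pi/2$. Hence

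$$|\operatorname{Im}\Psi|\le\tilde q\operatorname{Re}\Psi,\qquad\tilde q=\tan\frac{(1-\nu)\pi}2<1. \tag{4.2}$$

Define $u^i\in\mathbf R^{m+1}$ by $u^i_j=\phi_{j-i}-\phi_{i-j}$ for $0\le i,j\le m$. Then $|u^i_j|=\phi_{j-i}+\phi_{i-j}$. Let $\Delta^2$ denote the second difference in $i$. Given real numbers $\alpha_1,\dots,\alpha_{m-1}$, put

$$U_j=\sum_i\alpha_i(\psi_{j-i}-\psi_{i-j}),\qquad W_j=\sum_i\alpha_i(\psi_{j-i}+\psi_{i-j}),\qquad j\in\mathbf Z .$$

Parseval's identity and (4.2) give $\sum_jU_j^2\le\tilde q^2\sum_jW_j^2$.

For $j<0$ and for $j>m$ we have $|U_j|=|W_j|$. Since $\tilde q<1$, the inequality remains true when these terms are removed from both sums. Thus

$$\Big\|\sum_i\alpha_i\Delta^2u^i\Big\|\le\tilde q\,\Big\|\sum_i\alpha_i\Delta^2|u^i|\Big\| .$$

So the rule $V\Delta^2|u^i|=\Delta^2u^i$ defines a linear map of norm at most $\tilde q$ on the span of the vectors $\Delta^2|u^i|$. Extend it by zero on the orthogonal complement. Then $u^i-V|u^i|$ has vanishing second differences, so it is affine in $i$.

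Now set $y^i=(u^i,-u^i)$ and

$$S=\frac12\begin{pmatrix}V+V^{\mathrm T}&V-V^{\mathrm T}\\V^{\mathrm T}-V&-V-V^{\mathrm T}\end{pmatrix}.$$

This matrix is symmetric. It maps $(u,u)$ to $(Vu,-Vu)$ and $(u,-u)$ to $(V^{\mathrm T}u,V^{\mathrm T}u)$. Hence $\|S\|=\|V\|$, $SE^\perp\subset E$, and (a) holds with some $b^0,b^1\in E$.

From (a), $\|b^0\|\le2\|y^0\|$ and $\|b^1\|\le2\|y^1-y^0\|$. By (4.1), $\|y^0\|\le Cm^{\nu+1/2}$ and

$$\|y^1-y^0\|^2\le2+2\sum_{r=1}^mr^{2\nu-2}\le Cm^{2\nu-1},$$

which proves (b). Property (c) follows from $\phi_r\ge r^{\nu_0}$ and $2\nu_0>1$. Property (d) follows from $(\Delta^2u^i)_{i+1}=\psi_1=\nu-1$. □

### 4.2. The hard subproblems

For $l=0$, let $\mathcal W(\theta)$ be the set of triples $(\sigma,x,\mu)$ with positive entries such that

$$\|a+Hx-\mu\|\le\sigma,\qquad\|x\mu-\sigma e\|_\infty\le\theta\sigma .$$

It contains both $\mathcal V_2(\theta)$ and $\mathcal V_\infty(\theta)$ whenever $\|\xi\|\le1$. We normalize $\gamma_1\gamma_2=1$; the general case follows by scaling the objective.

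**Theorem 4.2.** *Let $\kappa>1$ and $\theta\in(0,1)$. There are constants $c,C>0$ and $\sigma_*>1$, depending only on $\kappa$ and $\theta$, with the following property. For every sufficiently large $n$ there is a problem (1.2) with $l=0$, $\ \kappa^{-1/2}I\preceq H\preceq\kappa^{1/2}I$, and $\|a\|\le C\sqrt n$, such that*

(i) *every polygonal line in $\mathcal W(\theta)$ that joins a point with $\sigma\ge\sigma_*$ to a point with $\sigma\le1$ has at least $cn^\beta/\ln n$ segments;*

(ii) *at every point of $\mathcal W(\theta)$, the purified residual satisfies $\|\omega\|\ge c\sqrt{n\sigma}$.*

*Proof.* We first construct the problem. Take $n$ so large that $\tilde q=q-1/\ln n\ge q/2$, and let $\nu=1-\frac2\pi\arctan\tilde q$. Then $\nu$ stays in a compact subset of $(1/2,1)$ that depends only on $\kappa$. By (1.4),

$$2\nu+1\le\frac1\beta+\frac4{\pi\ln n}. \tag{4.3}$$

Put

$$w_*=\frac9{1-q},\qquad\sigma_*=\frac{(w_*+1)^2}{4(1-\theta)},$$

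and let $L\ge1$ be a constant to be fixed below.

Split the indices into a set $P$ of size $2m+2$ and its complement $D$. With the objects of Proposition 4.1, define

$$T=\begin{pmatrix}S&\frac{Lm}{|D|}\,b^1e^{\mathrm T}\\[3pt]\frac{Lm}{|D|}\,e(b^1)^{\mathrm T}&0\end{pmatrix},\qquad g=\begin{pmatrix}L(b^0-mw_*b^1)\\0\end{pmatrix}.$$

If $|D|\ge n/2$, property (b) gives $\|T\|\le\tilde q+C_2Lm^{\nu+1/2}/\sqrt n$, where $C_2$ depends only on $\kappa$. Let $m$ be the largest integer with

$$C_2Lm^{\nu+1/2}\le\frac{\sqrt n}{\ln n}.$$

For large $n$, we then have $m\ge2$, $|D|\ge n/2$, and $\|T\|\le q$. Moreover, (4.3) and $2\nu+1>2$ give

$$m\ge c\Big(\frac n{\ln^2n}\Big)^{1/(2\nu+1)}\ge c\,\frac{n^\beta}{\ln n}. \tag{4.4}$$

Set $H=(I+T)^{-1}(I-T)$ and $a=-(I+T)^{-1}g$. These data satisfy the stated bounds. By (2.4), every pair $(x,\mu)$ satisfies

$$z=Tw+g+(I+T)(a+Hx-\mu). \tag{4.5}$$

In particular, $\bar z=\bar x-\bar\mu$ is the fixed point of the contraction $z\mapsto T|z|+g$. This map preserves the subspace $\{z\mid z_P\in E,\ z_D=0\}$, because there $|z_P|\in E^\perp$ and $b^1\in E$. Hence $\bar z_D=0$.

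*Proof of* (ii). Apply (4.5) to the purified pair, with $\hat z=\hat x-\hat\mu$. Since $\hat x+\hat\mu=|\hat z|$, we get $(1-q)\|\hat z-\bar z\|\le2\|\omega\|$. For each $j\in D$,

$$|\hat z_j-\bar z_j|=\max\{x_j,\mu_j\}\ge\sqrt{(1-\theta)\sigma}.$$

As $|D|\ge n/2$, assertion (ii) follows.

*Proof of* (i). Passing to a part of the line, we may assume that it goes from $\sigma=\sigma_*$ to $\sigma=1$ and that $1\le\sigma\le\sigma_*$ throughout. Consider the affine function

$$\iota(x,\mu)=m\Big(\frac1{|D|}\sum_{j\in D}w_j-w_*\Big).$$

At $\sigma=\sigma_*$ we have $w_j\ge2\sqrt{(1-\theta)\sigma_*}=w_*+1$, so $\iota\ge m$.

At $\sigma=1$ we have $0\le w_j-|z_j|\le\sqrt8$. Then (4.5) gives $(1-q)\|z-\bar z\|\le\sqrt{8n}+2\le4\sqrt n$. Since $\bar z_D=0$, the mean of $w_D$ is at most $4\sqrt2/(1-q)+\sqrt8\le w_*$. So $\iota\le0$ there. By continuity, $\iota$ takes each of the values $0,1,\dots,m$ along the line.

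At a point where $\iota=i$, the rows of (4.5) indexed by $P$ and property (a) give

$$\|z_P-Ly^i\|\le q\,\big\|w_P-L|y^i|\big\|+2\sigma_* .$$

For fixed $x_j\mu_j\le2\sigma_*$, the function $r\mapsto\sqrt{r^2+4x_j\mu_j}$ is 1-Lipschitz. Using $L\ge1$, we obtain

$$\big|w_j-L|y^i_j|\big|\le|z_j-Ly^i_j|+4\sigma_*\min\{1,|y^i_j|^{-1}\},\qquad j\in P.$$

Property (c) now implies

$$\|z_P-Ly^i\|\le C_0, \tag{4.6}$$

where $C_0$ depends on $\kappa$ and $\theta$ but not on $L$, $m$, or $n$. Fix $L\ge1$ so that $L(1-\nu)>4C_0$ for all $\nu$ in the compact set above.

Suppose that a single segment contains points with $\iota=i-1$ and $\iota=i+1$, where $0<i<m$. Their midpoint has $\iota=i$, and $z$ is affine along the segment. Applying (4.6) at the three points gives

$$L\|y^{i+1}-2y^i+y^{i-1}\|\le4C_0,$$

which contradicts (d). Hence each segment accounts for at most two of the values $0,\dots,m$. There are at least $(m+1)/2$ segments, and (4.4) completes the proof. □

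**Corollary 4.3.** *Let $\theta\in(0,1/2]$, and apply Algorithm 2.1 to the problem of Theorem 4.2. Start either on the feasible central path at $\sigma_0=\sigma_*$, or at $x^0=\mu^0=\sqrt{\sigma_0}\,e$ with $\sigma_0\ge C'n$, where $C'$ is a sufficiently large constant. With $c$ as in Theorem 4.2, at least $\frac12cn^\beta/\ln n$ iterations are needed to reach $\|\omega\|\le c\sqrt n$.*

*For the first start, the initial residual is $O(\sqrt n)$. The second start satisfies the assumptions of Corollary 3.4.*

*Proof.* In the first case $\xi=0$, and (2.3) bounds the initial residual. In the second case, $\sigma_0\xi=a+\sqrt{\sigma_0}(H-I)e$, so $\|\xi\|\le C\sqrt{n/\sigma_0}\le1$. Also $\|\bar z\|\le\|g\|/(1-q)\le C\sqrt n$, so the start dominates the solution.

In both cases the algorithm traces a polygonal line in $\mathcal W(\theta)$, with two segments per iteration. By Theorem 4.2(ii), the test can hold only when $\sigma\le1$. Theorem 4.2(i) gives the count. □

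### 4.3. Equality constraints

The next statement shows that, for $l>0$, the reduced Hessian in Theorem 3.3 cannot be replaced by $H$.

**Proposition 4.4.** *Let $\beta_0<1/2$ and $\theta\in(0,1)$. There is $\sigma_*>1$ such that, for all large $n$, some problem (1.2) with $2n$ variables and $n$ equality constraints has the following properties. Its Hessian is a positive multiple of the identity. With $\xi=0$ and $\eta=0$, every polygonal line in $\mathcal V_\infty(\theta)$ from $\sigma=\sigma_*$ to $\sigma=1$ has at least $n^{\beta_0}$ segments.*

*Proof.* Choose $\kappa$ with $\beta(\kappa)>\beta_0$, and take $H$, $a$, and $\sigma_*$ from Theorem 4.2. Put $\gamma=\kappa^{-1/2}$ and $Z=(H/\gamma-I)^{1/2}$. For large $r$, consider

$$\text{minimize }\langle a,x\rangle+\frac\gamma2\big(\|x\|^2+\|u-re\|^2\big)\quad\text{subject to } u=Zx+re,\ \ x\ge0,\ u\ge0 .$$

Its solution is $(\bar x,\bar u)$, with $\bar u=Z\bar x+re$. Let $\tilde\mu$ be the multiplier of the bound $u\ge0$. Eliminating $\lambda$ from (2.1) gives $a+Hx-\mu=Z\tilde\mu$.

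At points of $\mathcal V_\infty(\theta)$ with $\sigma\le\sigma_*$, strong convexity yields

$$\gamma\|u-\bar u\|^2\le\langle x,\mu\rangle+\langle u,\tilde\mu\rangle\le4n\sigma_* .$$

For large $r$ it follows that $u\ge re/2$. Then $\tilde\mu\le4\sigma e/r$, and so $\|Z\tilde\mu\|\le\sigma$. Thus $(\sigma,x,\mu)\in\mathcal W(\theta)$, and Theorem 4.2(i) applies to the projected line. □

## 5. Concluding remarks

For bound-constrained subproblems satisfying (1.3), Theorems 3.3 and 4.2 determine the exponent of $n$ in the cost of truncation. The two bounds differ by a factor of $\ln^2n$, and we do not know the correct logarithmic factor. The exponent comes from the same trigonometric identity in both proofs. It is the point at which $q\Lambda_s=1$ in (3.7), and also the point at which the sector in (4.2) has slope $q$.

The results count IP iterations. They make no comparison of arithmetic cost with gradient or active-set methods. The lower bound does not cover curved steps or wide neighborhoods, and it remains open whether either permits a smaller exponent under (1.3).

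## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig, *Log-barrier interior point methods are not strongly polynomial*, SIAM J. Appl. Algebra Geom., 2 (2018), pp. 140–178.

[2] J. F. Bonnans, J. Ch. Gilbert, C. Lemaréchal, and C. Sagastizábal, *Numerical Optimization: Theoretical and Practical Aspects*, 2nd ed., Springer, Berlin, 2006.

[3] G. Bourdaud and Y. Meyer, *Fonctions qui opèrent sur les espaces de Sobolev*, J. Funct. Anal., 97 (1991), pp. 351–360.

[4] C. Chen and O. L. Mangasarian, *A class of smoothing functions for nonlinear and mixed complementarity problems*, Comput. Optim. Appl., 5 (1996), pp. 97–138.

[5] A. Deza, E. Nematollahi, and T. Terlaky, *How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds*, Math. Program., 113 (2008), pp. 1–14.

[6] B. Dyda, *Fractional Hardy inequality with a remainder term*, Colloq. Math., 122 (2011), pp. 59–67.

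[7] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed., Cambridge University Press, Cambridge, UK, 1952.

[8] A. F. Izmailov and M. V. Solodov, *A truncated SQP method based on inexact interior-point solutions of subproblems*, SIAM J. Optim., 20 (2010), pp. 2584–2613.

[9] N. G. Meyers, *An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations*, Ann. Scuola Norm. Sup. Pisa (3), 17 (1963), pp. 189–206.

[10] S. Mizuno, M. J. Todd, and Y. Ye, *On adaptive-step primal-dual interior-point algorithms for linear programming*, Math. Oper. Res., 18 (1993), pp. 964–981.

[11] R. D. C. Monteiro and T. Tsuchiya, *A strong bound on the integral of the central path curvature and its relationship with the iteration-complexity of primal-dual path-following LP algorithms*, Math. Program., 115 (2008), pp. 105–149.

[12] K. G. Murty, *Linear Complementarity, Linear and Nonlinear Programming*, Heldermann, Berlin, 1988.

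[13] R. Musina and A. I. Nazarov, *A note on truncations in fractional Sobolev spaces*, arXiv:1701.04425, 2017.

[14] M. Mut and T. Terlaky, *A tight iteration-complexity upper bound for the MTY predictor-corrector algorithm via redundant Klee–Minty cubes*, preprint, Lehigh University, 2014.

[15] P. Oswald, *On the boundedness of the mapping $f\to|f|$ in Besov spaces*, Comment. Math. Univ. Carolin., 33 (1992), pp. 57–66.

[16] G. Sonnevend, J. Stoer, and G. Zhao, *On the complexity of following the central path of linear programs by linear extrapolation II*, Math. Program., 52 (1991), pp. 527–553.

[17] M. J. Todd and Y. Ye, *A lower bound on the number of iterations of long-step primal-dual linear programming algorithms*, Ann. Oper. Res., 62 (1996), pp. 233–252.

[18] L. Wu, Y. Che, R. D. Braatz, and J. Drgona, *A time-certified predictor-corrector IPM algorithm for Box-QP*, arXiv:2510.04467, 2025.

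[19] G. Zhao and J. Stoer, *Estimating the complexity of a class of path-following methods for solving linear programs by curvature integrals*, Appl. Math. Optim., 27 (1993), pp. 85–103.
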